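# Turning Polytopes into Tables: Addition Chains give a Short Proof that Integer Feasibility is a Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery is needed to rewrite an integer program as a table with prescribed sums? Wu and De Loera turn integer feasibility into a game on 3-way tables. They rely on the theorem of De Loera and Onn that every rational polytope is, in polynomial time, a face of an axial transportation polytope. We give a simpler proof of this theorem. We label the planes of a table by the vectors of an addition chain, and then one back-substitution and one double count finish the argument. Each variable occupies a single cell, and no intermediate polytope or copying gadget is needed. We also include a short, complete proof that the game decides integer feasibility.

## 1. Introduction

The *integer feasibility problem* asks whether a polytope $P=\{t: At=b,\ t\ge 0\}$ contains a lattice point. Wu and De Loera (2022) recast it as a game in which a player changes a 3-way table by Gröbner basis moves and tries to empty certain cells. Their Theorem 1 represents $P$ as a face of an axial transportation polytope. Their Theorem 5 says that the resulting game algorithm is correct. We prove both statements from scratch, as Theorems 1 and 2 below. The new argument is the proof of the first.

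The representation is due to De Loera and Onn (2004; 2006). Their construction, which is the only one we know of, reappears in Onn (2007), De Loera and Kim (2013), and Wu and De Loera (2022). It treats the planes of a table as equations, and so it meets two obstacles: a cell has coefficient one, and it lies in only three planes. The construction therefore first replaces $P$ by a polytope with coefficients in $\{-1,0,1,2\}$. It then builds, for every new variable, a cyclic gadget producing copies of the variable and of its complement. Finally it distributes the copies among the planes according to the signs and sizes of the coefficients.

We work with the columns of $A$ instead. Label the planes in each direction by vectors $v_0,\dots,v_N$, and give the cell $(i,j,k)$ the *value* $v_i+v_j-v_k$. The margins of a table determine its total value. Suppose we enable one cell for each column of $A$, with that column as its value, and otherwise only cells of value zero. Then the margins fix $At$ automatically. If the labels form an addition chain, the cells of value zero can be filled in one forced pass. Nothing has to be copied, because any number of cells may use the same label.

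The ingredients are classical. For addition chains, and for the device of running a chain backwards, see Knuth (1997, §4.6.3). Labelling rows, columns and symbols by group elements, so that cells become relations, is familiar from Latin trades (Cavenagh and Wanless 2009). Like De Loera and Onn, we use binary digits to get polynomial size and Cramer's rule to bound $P$.

## 2. Basic notions: tables, faces and moves

The *margins* of a real $l\times m\times n$ array $X$ are
$$x_i=\sum_{j,k}X[i,j,k],\qquad y_j=\sum_{i,k}X[i,j,k],\qquad z_k=\sum_{i,j}X[i,j,k].$$
We call the planes being summed *row* $i$, *column* $j$ and *layer* $k$. The vectors $x,y,z$ have the same total. The nonnegative arrays with given margins form an *axial transportation polytope* $Q$.

**Theorem 1.** *Let $P=\{t\in\mathbb R^d: At=b,\ t\ge0\}$ be bounded, with $A$ and $b$ rational. In polynomial time one can compute the sizes and integer margins of a nonempty axial transportation polytope $Q$, a set $S$ of cells, and cells $c_1,\dots,c_d$ with the following property. The map $X\mapsto (X[c_1],\dots,X[c_d])$ is a bijection from the face*
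$$F=\Big\{X\in Q:\ \sum_{c\in S}X[c]=0\Big\}$$
*onto $P$, and from the integer points of $F$ onto those of $P$.*

Boundedness is necessary because $Q$ is bounded, and the earlier proof assumes it too. The whole proof of Theorem 1 is in Appendices A.2 and A.3. It uses no other result of this paper.

Cells in $S$ are *forbidden*, and the others are *enabled*. A *table* is a nonnegative integer array. A table in $Q$ is *winning* if it lies in $F$.

The next definitions apply both to 3-way tables and to 2-way tables, whose margins are their row and column sums. A *term order* is a total order on tables that is compatible with addition and has $0$ as its least element. A *move* is a pair $(g^+,g^-)$ of tables with equal margins. It *applies* to $X$ if $X\ge g^+$ entrywise, and it then produces $X-g^++g^-$.

A finite set of moves with $g^+\succ g^-$ is a *Gröbner basis* if one of them applies to every table that is not the least with its margins. This is the usual notion for toric ideals, expressed in exponent vectors (Sturmfels 1996, Chapters 4–5). To *reduce* a table is to apply such moves for as long as possible. Only finitely many tables share given margins, so reduction ends at the least one.

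The *north-west corner rule* visits the cells in a fixed order and puts in each the largest amount that the remaining margins allow. A *circuit* is a 2-way move in which $g^+$ and $g^-$ indicate alternate edges of a cycle in the complete bipartite graph on rows and columns. We recall two standard facts.

**Lemma 1.** *(a) Given nonnegative integer margins with equal totals, the north-west corner rule produces a table with those margins.*

*(b) For every term order on 2-way tables, the circuits with $g^+\succ g^-$ form a Gröbner basis.*

## 3. The Game is Governed by One Lifting Rule

The game is that of Wu and De Loera (2022), and its lifted moves come from Hoşten and Sullivant (2002); see also Sullivant (2007). Our correctness proof follows the route of Wu and De Loera. By treating projections and slices alike, it also supplies the Gröbner basis property that they state without proof.

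The *views* of a 3-way table $X$ are the following 2-way tables, in this order:
$$\pi_1(X),\ \pi_2(X),\ X_1,\ \dots,\ X_n .$$
The two *projections* are $\pi_1(X)[i,k]=\sum_jX[i,j,k]$ and $\pi_2(X)[j,k]=\sum_iX[i,j,k]$. The *slices* are $X_k[i,j]=X[i,j,k]$. The margins of $X$ determine the margins of its projections, and the projections determine the margins of every slice.

The *weight* of a view is the sum of its entries in those positions to which no enabled cell contributes. A table in $Q$ is winning exactly when all its slices have weight zero, and then its projections have weight zero too. For each view, fix a term order that compares weights first, and a Gröbner basis for it, such as that of Lemma 1(b). Let $\succ_*$ compare 3-way tables lexicographically by their lists of views.

We now *lift* moves from views to 3-way tables, regarding a table as a multiset of cells.

- A move of slice $k$ lifts to the same move in layer $k$. This changes no other view.
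- A move of $\pi_1$ preserves the number of occurrences of each $k$, so it can be written as $\{(i_e,k_e)\}_e\to\{(i'_e,k_e)\}_e$. Its lifts are the moves $\{(i_e,j_e,k_e)\}_e\to\{(i'_e,j_e,k_e)\}_e$, with arbitrary $j_e$. They do not change $\pi_2$.
- Moves of $\pi_2$ lift symmetrically and do not change $\pi_1$.

Reading the missing indices off the multiset $X$ gives the lifting rule:

> $(*)$ If a move applies to a view of $X$, then one of its lifts applies to $X$ and performs that move on the view.

Let $G$ be the set of all lifts of the elements of the chosen bases.

**Lemma 2.** *The order $\succ_*$ is a term order, and $G$ is a Gröbner basis for it.*

**Algorithm 1 (the game of Wu and De Loera).**

1. Compute $Q$ and $S$ from $P$ by Theorem 1.
2. Find a table $V\in Q$ by the north-west corner rule.
3. Reduce $V$ by $G$ to a table $W$. If a projection of $W$ has positive weight, answer NO.
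4. Starting from $W$, apply, forwards or backwards, lifts of those basis moves of the two projections whose sides both have weight zero. Keep one table for each pair of projections reached, and call the resulting set $\mathcal S$.
5. Reduce each $T\in\mathcal S$ using only slice moves. Answer YES if some result is winning, and NO otherwise.

Step 4 keeps track of *pairs* of projections, as the original proof also requires.

**Theorem 2.** *Algorithm 1 decides whether a rational polytope $P$ contains an integer point. If it does, the algorithm finds a path from $V$ to a winning table, consisting of moves of $G$ and their reverses.*

Lemmas 1 and 2 and Theorem 2 are proved in Appendix A.1.

## 4. Conclusions

A polytope can be written directly on a small part of the addition table of the lattice that contains its columns. The enabled cells record how the columns are built from unit vectors. The side of the table is the length of the addition chain, so shorter chains give smaller games. We have not tried to optimize the margins. They have polynomial bit length, but they can be larger than those of De Loera and Onn.

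## References

Cavenagh, N. J.; and Wanless, I. M. 2009. Latin trades in groups defined on planar triangulations. *J. Algebraic Combin.* 30. arXiv:0807.2707.

De Loera, J. A.; and Kim, E. D. 2013. Combinatorics and geometry of transportation polytopes: an update. arXiv:1307.0124.

De Loera, J. A.; and Onn, S. 2004. All rational polytopes are transportation polytopes and all polytopal integer sets are contingency tables. In *Integer Programming and Combinatorial Optimization*. Springer.

De Loera, J. A.; and Onn, S. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17.

Hoşten, S.; and Sullivant, S. 2002. Gröbner bases and polyhedral geometry of reducible and cyclic models. *J. Combin. Theory Ser. A* 100.

Knuth, D. E. 1997. *The Art of Computer Programming*, vol. 2, 3rd ed. Addison-Wesley.

Onn, S. 2007. Convex discrete optimization. arXiv:math/0703575.

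Sturmfels, B. 1996. *Gröbner Bases and Convex Polytopes*. American Mathematical Society.

Sullivant, S. 2007. Toric fiber products. *J. Algebra* 316. arXiv:math/0602052.

Wu, Y.; and De Loera, J. A. 2022. Turning mathematics problems into games: reinforcement learning and Gröbner bases together solve integer feasibility problems. arXiv:2208.12191.

## Appendix

### A.1 Proofs of Lemmas 1 and 2 and Theorem 2

*Proof of Lemma 1.* (a) At the end, every cell lies in a plane whose remaining margin is zero. The three remaining margin vectors are nonnegative and have a common total. If that total were positive, some cell would lie in three planes with positive remainder.

(b) Let $B\succ B'$ have equal margins. Then $B-B'$ is an integer circulation on the complete bipartite graph, so it is a sum of circuits $g^+-g^-$ that agree with it in sign. Each of them applies to $B$. At least one has $g^+\succ g^-$, since otherwise summing would give $B\preceq B'$. ∎

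*Proof of Lemma 2.* The list of views is additive in $X$ and determines $X$, so $\succ_*$ is a term order. Every move of $G$ lowers one view and fixes all earlier views, so it is decreasing.

Let $X\succ_*Y$ have equal margins, and consider the first view in which they differ. These two 2-way tables have equal margins, and that of $X$ is the larger. Hence a basis move applies to it, and by $(*)$ a move of $G$ applies to $X$. ∎

*Proof of Theorem 2.* The algorithm terminates because $Q$ contains finitely many tables. An answer YES comes with a path to a winning table, and is correct by Theorem 1.

Conversely, suppose $P$ has an integer point, and let $Y$ be the corresponding winning table. No move of $G$ applies to $W$, so by $(*)$ each $\pi_r(W)$ is the least table with its margins. Thus $\pi_r(Y)$ reduces to $\pi_r(W)$ for $r=1,2$. The weight starts at zero and cannot increase, so all tables and moves in these two reductions have weight zero. In particular, Step 3 does not answer NO.

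Reverse the two reductions and lift them one after the other, starting at $W$. By $(*)$, each move can be lifted whichever table has been kept for the current pair of projections, and the lift leaves the other projection unchanged. Hence some $T\in\mathcal S$ has the same projections as $Y$.

Each slice $T_k$ now has the same margins as $Y_k$. Step 5 reduces it to a table $X_k\preceq Y_k$, which has weight zero. So the resulting table $X$ is winning. ∎

### A.2 Labelling the Planes by an Addition Chain

Clear denominators. Let $A$ have $h\ge1$ rows and columns $a_1,\dots,a_d\in\mathbb Z^h$, and put $a_0=b$. Let $L\ge1$ be least such that all entries of these vectors have absolute value below $2^L$.

An *addition chain* is a list $v_0,\dots,v_N\in\mathbb Z^h$, with repetitions allowed, in which $v_0=0$, the vectors $v_1,\dots,v_h$ are the standard unit vectors, and
$$v_k=v_{\alpha(k)}+v_{\beta(k)}\quad\text{with }\alpha(k),\beta(k)<k\qquad(h<k\le N).$$
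Any nonnegative integer vector with entries below $2^L$ can be appended to a chain in at most $(h+1)L$ steps. Start from $0$ and, for each binary digit from the highest down, double and then add the required unit vectors.

For $s=0,\dots,d$ in turn, append the negative part of $a_s$ and then its positive part. This gives a chain with $N\le h+2(d+1)(h+1)L$ and
$$a_s=v_{p_s}-v_{q_s},\qquad q_s<p_s,\qquad p_0<\dots<p_d .$$

Consider arrays indexed by $\{0,\dots,N\}^3$, and give the cell $(i,j,k)$ the value $v_i+v_j-v_k$. The *marked* cell $c_s=(p_s,0,q_s)$ has value $a_s$. The *auxiliary* cells
$$(0,0,0),\qquad (k,0,k),\ (0,k,k)\quad(1\le k\le N),\qquad (\alpha(k),\beta(k),k)\quad(h<k\le N)$$
have value zero, and there are $3N+1-h\le 3N$ of them. No marked cell is auxiliary, since its first index exceeds its third.

**Lemma 3.** *Let $t_0,\dots,t_d\in\mathbb R$. There is a real array $Z$ with zero margins, supported on the marked and auxiliary cells, and with $Z[c_s]=t_s$ for all $s$, if and only if $\sum_s t_sa_s=0$. This array is unique, it is integral if all $t_s$ are, and its entries have absolute value at most $8^N\sum_s|t_s|$.*

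*Proof.* Put $t_s$ in $c_s$, and put zero in the cells that are neither marked nor auxiliary. For $k=N,N-1,\dots,1$, fill

- $(k,0,k)$ so that row $k$ sums to zero,
- $(0,k,k)$ so that column $k$ sums to zero,
- and, if $k>h$, the cell $(\alpha(k),\beta(k),k)$ so that layer $k$ sums to zero.

Finally fill $(0,0,0)$ so that row $0$ sums to zero.

For $k\ge1$, all other auxiliary cells of row $k$ and column $k$ lie in layers of larger index. So at every step we fill the last empty cell of the plane in question, and the resulting array $Z$ is the only candidate. Each new entry is minus a sum of earlier entries. This preserves integrality and at most doubles the sum of absolute values, which gives the bound.

Let $x,y,z$ be the margins of $Z$. By construction $x=0$, $y_k=0$ for $k\ge1$, and $z_k=0$ for $k>h$. Since the totals agree, $y_0=0$ and $z_0=-(z_1+\dots+z_h)$. Now count the total value by cells and by planes:
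$$\sum_s t_sa_s=\sum_{i,j,k}Z[i,j,k]\,(v_i+v_j-v_k)=\sum_k(x_k+y_k-z_k)\,v_k=-(z_1,\dots,z_h).$$
Hence all margins vanish exactly when $\sum_s t_sa_s=0$. ∎

### A.3 Representing the Polytope as a Face

*Proof of Theorem 1.* A vertex of $P$ has at most $h$ nonzero coordinates, each at most $h!\,2^{hL}$ by Cramer's rule. As $P$ is bounded, $t_1+\dots+t_d\le U:=h\cdot h!\,2^{hL}$ holds throughout $P$.

Let $R$ be the table with $8^N(1+U)$ in every auxiliary cell, $1$ in $c_0$, and $0$ elsewhere. Let $Q$ be the axial transportation polytope with the margins of $R$. Enable the auxiliary cells and $c_1,\dots,c_d$. Let $S$ consist of all other cells, including $c_0$. These data are computable in polynomial time, because $N$ and $\log U$ are polynomially bounded.

Let $X\in F$ and put $t_s=X[c_s]\ge0$ for $1\le s\le d$. Then $X-R$ is an array as in Lemma 3, with $t_0=-1$. Hence $At=b$, so $t\in P$, and $t$ determines $X$.

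Conversely, let $t\in P$, and take $Z$ from Lemma 3 with $t_0=-1$. The array $X=R+Z$ has the margins of $R$, vanishes on $S$, and has $X[c_s]=t_s\ge0$ for $1\le s\le d$. Its auxiliary entries are nonnegative by the bound in Lemma 3. So $X\in F$, and $X$ is integral exactly when $t$ is. ∎
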